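# Convergence of Two-Stage Richardson Procedures with Variable Inner Tolerances

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that the linear system

$$Ax=b \tag{0.1}$$

is to be solved by means of a splitting $A=M-N$, with $M$ symmetric positive definite. In a two-stage procedure, step $k$ of an outer iteration passes a system $Mw=c$ to an inner iteration, which starts from zero and stops once its residual is at most $\delta_k\|c\|$. We assume nothing more about the inner errors. If the inner iteration converges linearly, its cost over $m$ outer steps is measured by

$$W=\sum_{k<m}\log(1/\delta_k).$$

Golub and Overton (1981) took the second-order Richardson method, with parameters $\alpha,\omega$ and a constant tolerance $\delta$, as the outer iteration. Their Theorem 1 bounds the $k$th error by a multiple of $k\tilde\rho^{\,k}$, where

$$\tilde\rho=\rho+\tfrac12\varepsilon+(\rho\varepsilon+\tfrac14\varepsilon^2)^{1/2},\qquad \varepsilon=\delta\omega\alpha\|M^{-1/2}\|\,\|AM^{-1/2}\|, \tag{0.2}$$

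and $\rho$ is the convergence factor with exact solves. Let $A$ be symmetric positive definite, let $\kappa$ be the ratio of the extreme eigenvalues of $M^{-1}A$, and let $\chi^2$ be the condition number of $M$. With the classical parameters, $\tilde\rho-\rho\ge(\rho\chi\delta)^{1/2}(1-\rho)$, and for $M=I$ the bound gives convergence only if $\delta<1/\kappa$. Golub and Overton suggested letting $\delta$ vary during the iteration.

See Golub and Overton (1988) for the extension to the Chebyshev method and Golub and Ye (1999) for conjugate gradients. Giladi, Golub and Keller (1998) found that a constant tolerance is best for the Chebyshev method among slowly varying sequences. Van Dessel and Glineur (2023) optimize accuracy schedules for given optimization methods.

When $M=I$, the problem is one of minimization with relative gradient errors. For general smooth strongly convex functions, a factor $1-c/\sqrt\kappa$ is known to be attainable with $\delta=O(\kappa^{-1/2})$ (Gannot (2022)), and more recently with $\delta=O(\kappa^{-1/4})$ (Vasin, Tyurin and Gasnikov (2026), Tyurin et al. (2026)). Vasin and Gasnikov (2026) show that, even on quadratics, no method which combines inexact gradients of constant tolerance linearly attains such a factor unless $\delta=O(1/\log\kappa)$. With a constant tolerance, therefore, the work per step of these methods must grow with $\kappa$.

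We show that rapidly varying tolerances remove this growth. For symmetric positive definite $A$, Theorem 1 gives a modified Richardson procedure whose tolerances have geometric mean at least $\delta$ and whose convergence factor is at most

$$\rho+64\chi\delta\,(1-\rho),\qquad\text{provided }\chi\delta<1/64. \tag{0.3}$$

Thus the excess over $\rho$ is linear in $\delta$ and proportional to $1-\rho$. Theorem 2 is a matching lower bound for deterministic methods that apply the inner solver to combinations of residuals, even with adaptive tolerances. In this class, for $\kappa\ge3$ and $0<\tau<1$ with $\tau\log\chi\le1$, the least mean work per step that guarantees the factor $\rho^{1-\tau}$ is $\log(\chi/\tau)$, up to an absolute additive constant. Theorem 3 shows that, for $\kappa\ge3$, mean work $\log\chi+O(\log(2/\tau))$ is attained by the unmodified recurrence of Golub and Overton if its three parameters vary periodically. Theorem 4 extends Theorems 1 and 2 to symmetric/skew-symmetric splittings.

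Several tools are borrowed. The dyadic sums are those of Fenwick (1994), which Dwork et al. (2010) use in tree form to limit the accumulation of noise. Making errors enter through differences is the noise-shaping principle of quantization, although here the errors are never observed. The damping is the averaging of Mann (1953), and Section 1.1 ends with a small-gain argument, as in Lessard, Recht and Packard (2016) and Gannot (2022). Like that of Vasin and Gasnikov, our lower bound rests on a conformal map.

We assume exact arithmetic and known spectral bounds, and we report no numerical experiments. The lower bounds are not claimed for methods that warm-start the inner iteration or feed its residual back.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_A=(v^TAv)^{1/2}$, $r_k=b-Ax_k$ and $e_k=x-x_k$. From now on $\chi$ may be any upper bound for $(\|M\|\|M^{-1}\|)^{1/2}$. We write $\nu(i)$ for the largest power of two dividing $i$. The letters $n,n'$ denote powers of two, and $C$ denotes absolute constants.

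## 1. Symmetric positive definite systems

Let $A$ be symmetric positive definite, and let the eigenvalues of $M^{-1}A$ lie in $[\mu_{\min},\mu_{\max}]$, with $\kappa=\mu_{\max}/\mu_{\min}>1$. The classical parameters are

$$\alpha=\frac2{\mu_{\max}+\mu_{\min}},\quad \sigma=\frac{\kappa-1}{\kappa+1},\quad \omega=\frac2{1+\sqrt{1-\sigma^2}},\quad \rho=\sqrt{\omega-1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.1}$$

**Method 1.** Choose $x_0$ and parameters $\alpha_k,\omega_k,\delta_k$, with $\omega_0=1$. For $k=0,1,\dots$, set

$$x_{k+1}=x_{k-1}+\omega_k(\alpha_kz_k+x_k-x_{k-1}),\qquad Mz_k=r_k+q_k,\qquad \|q_k\|\le\delta_k\|r_k\|.$$

Golub and Overton use constant parameters. With (1.1) and $M=I$, the errors $q_k=\delta r_k$ attain (0.2) on the top eigenvector, so an improvement requires some change in the iteration. We return to Method 1 in Section 1.3 and first study the following variant. In this section $p=2$.

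**Method 2.** Choose $x_0=y_0$, $\delta>0$ and $0<\eta<\frac12$. Put

$$\theta=1-\eta,\qquad R=\rho+2\eta(1-\rho),\qquad n_k=\nu(\lfloor k/p\rfloor+1),\qquad \delta_k=4\delta/n_k^2 .$$

For $k=0,1,\dots$, set

$$c_k=\sum_{j=0}^{n_k-1}R^{pj}r_{k-pj},\qquad Mw_k=c_k+q_k,\qquad \|q_k\|\le\delta_k\|c_k\|, \tag{1.2}$$

$$z_k=w_k-\sum_{j=1}^{n_k-1}R^{pj}z_{k-pj}, \tag{1.3}$$

$$x_{k+1}=\eta x_k+\theta\,[\,y_k+\omega(\alpha z_k+x_k-y_k)\,],\qquad y_{k+1}=\eta y_k+\theta x_k. \tag{1.4}$$

Each step uses one inner solve, applied to a multiple of the residual at a weighted average of iterates. Equivalently,

$$c_k=r_k+\sum_{n<n_k}R^{pn}c_{k-pn},\qquad z_k=w_k-\sum_{n<n_k}R^{pn}w_{k-pn},$$

so $O(\log k)$ stored vectors and, on average, $O(1)$ vector updates per step suffice. Since $\nu(1)\cdots\nu(i)\le2^i$, we have for every $m$

$$W\le m\log(1/\delta). \tag{1.5}$$

### 1.1 Convergence analysis

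Write $M^{-1/2}AM^{-1/2}=V\operatorname{diag}(\mu_j)V^T$ with $V$ orthogonal, and define

$$g_k=\omega\alpha R^{-k}V^TM^{-1/2}r_k,\qquad h_k=\omega\alpha R^{-k}V^TM^{-1/2}(Mz_k-r_k),\qquad u_k=h_k+u_{k-p},$$

with $u_k=0$ for $k<0$. For a sequence of vectors let $\|g\|_m^2=\sum_{k\le m}\|g_k\|^2$. The purpose of (1.2) and (1.3) is to keep the accumulated errors $u_k$ small.

**Lemma 1.** For every $m$, $\|u\|_m\le8\chi\delta\|g\|_m$.

*Proof.* Let $d_k=\omega\alpha R^{-k}V^TM^{-1/2}q_k$. By (1.2) and (1.3),

$$u_k-u_{k-pn_k}=d_k,\qquad \|d_k\|^2\le\chi^2\delta_k^2\,n_k\sum_{j<n_k}\|g_{k-pj}\|^2 .$$

Iterating the first relation deletes the nonzero binary digits of $\lfloor k/p\rfloor+1$ one at a time. Hence $u=\sum_nu^{(n)}$, where $u^{(n)}$ equals $d_k$ at the indices $k,k+p,\dots,k+p(n-1)$ for each $k$ with $n_k=n$, and vanishes elsewhere. For fixed $n$ these index sets are disjoint, and so are the sets $\{k-pj:0\le j<n\}$. Therefore $\|u^{(n)}\|_m\le n\chi(4\delta/n^2)\|g\|_m$, and $\sum_n1/n=2$. $\square$

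Now fix an eigenvalue $\mu$, and put $s=1-\alpha\mu$ and $\beta=\omega\alpha\mu$. The roots $\lambda_1,\lambda_2$ of $\lambda^2-\omega s\lambda+\omega-1$ are conjugate, have modulus $\rho$, and satisfy $(1-\lambda_1)(1-\lambda_2)=\beta$. Let $a_k,a_k'$ be the corresponding components of $V^TM^{1/2}e_k$ and $V^TM^{1/2}(x-y_k)$. Keeping the names $g_k,u_k$ for components, we have $g_k=\beta R^{-k}a_k$ and

$$a_{k+1}=\eta a_k+\theta\,[\,\omega sa_k-(\omega-1)a_k'-R^k(u_k-u_{k-p})\,],\qquad a'_{k+1}=\eta a_k'+\theta a_k .$$

The characteristic roots of this system are $\zeta_i=\eta+\theta\lambda_i$. Its solution is

$$R^{-k}a_k=R^{-k}P_ka_0-\sum_{l=1}^k\phi_lu_{k-l}, \tag{1.6}$$

where

$$P_k=\zeta_1^k+\theta\lambda_2(1-\lambda_1)S_k,\qquad S_k=\sum_{l=0}^{k-1}\zeta_1^l\zeta_2^{k-1-l},$$

$$\Phi(\zeta)=\sum_{l\ge1}\phi_l(R/\zeta)^l=\frac{\theta(\zeta-\eta)(1-R^p\zeta^{-p})}{(\zeta-\zeta_1)(\zeta-\zeta_2)} .$$

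Put $R_0=\eta+\theta\rho=R-\eta(1-\rho)$. For any $\lambda$ of modulus $\rho$,

$$|\eta+\theta\lambda|^2=R_0^2-2\eta\theta(\rho-\operatorname{Re}\lambda), \tag{1.7}$$

and since $R_0<1$ it follows that

$$R-|\eta+\theta\lambda|\ \ge\ \eta\theta(1-\operatorname{Re}\lambda)\ \ge\ \tfrac12\eta\theta|1-\lambda|^2 . \tag{1.8}$$

Note also that $2\eta\le R<1$.

**Lemma 2.** We have

$$\beta\max_{|\zeta|=R}|\Phi|\le\frac3\eta,\qquad \beta\sum_l|\phi_l|^2\le\frac9{2\eta R},\qquad |P_k|\le\frac2\eta R^k,\qquad \beta\sum_kR^{-2k}|P_k|^2\le\frac{32R}{\eta^3}.$$

*Proof.* We have $\beta=(1-\rho)^2+2(\rho-\operatorname{Re}\lambda_1)$, $R_0\ge\eta$ and $R+\eta\le\frac32$. So (1.7) gives

$$R^2-|\zeta_1|^2=\eta(1-\rho)(R+R_0)+2\eta\theta(\rho-\operatorname{Re}\lambda_1)\ge\tfrac23\eta\theta(R+\eta)\beta. \tag{1.9}$$

Let $\Psi=(\zeta^2-R^2)/((\zeta-\zeta_1)(\zeta-\zeta_2))$ and $\Lambda=2R^2/(R^2-|\zeta_1|^2)$. On $|\zeta|=R$,

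$$\frac1\Psi=\frac{\zeta+|\zeta_1|^2/\zeta-2\operatorname{Re}\zeta_1}{2i\operatorname{Im}\zeta}$$

has real part $1/\Lambda$. Thus $|\Psi|^2=\Lambda\operatorname{Re}\Psi$ there. Consequently $|\Psi|\le\Lambda$, and the mean of $|\Psi|^2$ over the circle is $\Lambda\Psi(\infty)=\Lambda$. Since $|\Phi|\le\theta(R+\eta)R^{-2}|\Psi|$, the first two bounds follow from (1.9) and Parseval's identity.

Next, $\theta|1-\lambda_1|\le\theta(1-\operatorname{Re}\lambda_1)+|\operatorname{Im}\zeta_1|$, while $|S_k|\le k|\zeta_1|^{k-1}$ and $|S_k\operatorname{Im}\zeta_1|\le|\zeta_1|^k$. With $R_1=\frac12(R+|\zeta_1|)$, (1.8) gives

$$|P_k|\le2|\zeta_1|^k+\frac2\eta k|\zeta_1|^{k-1}(R_1-|\zeta_1|)\le\frac2\eta R_1^k .$$

Finally, $\sum_k(R_1/R)^{2k}\le2R/(R-|\zeta_1|)\le8R/(\eta\beta)$ by (1.8). $\square$

Let $E_k^2=\omega\alpha R^{-2k}\|e_k\|_A^2$, which is the sum of $\beta R^{-2k}a_k^2$ over all components. Multiply (1.6) by $\beta$, and apply Lemma 2 and Parseval's identity to the sequence $u$ truncated at $m$. This gives

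$$\|g\|_m\le(32R/\eta^3)^{1/2}E_0+(3/\eta)\|u\|_m .$$

If $\chi\delta\le\eta/32$, Lemma 1 says that $\|u\|_m\le\frac14\eta\|g\|_m$. Hence $\|u\|_m\le(32R/\eta)^{1/2}E_0$ for all $m$. Now multiply (1.6) by $\beta^{1/2}$ and use the Cauchy–Schwarz inequality:

$$E_k\le\frac2\eta E_0+\Big(\frac9{2\eta R}\Big)^{1/2}\Big(\frac{32R}\eta\Big)^{1/2}E_0=\frac{14}\eta E_0 .$$

We have proved the following.

**Theorem 1.** Let $A$ be symmetric positive definite, $0<\eta<\frac12$ and $\chi\delta\le\eta/32$. For all inner errors permitted by (1.2), Method 2 with $p=2$ and the parameters (1.1) satisfies

$$\|e_k\|_A\le\frac{14}\eta\,[\,\rho+2\eta(1-\rho)\,]^k\,\|e_0\|_A,\qquad k\ge0,$$

and its work obeys (1.5). The choice $\eta=32\chi\delta$ gives (0.3). $\square$

### 1.2 Optimal tolerances

By a *residual method* we mean a deterministic procedure of the following kind. At step $k$ it chooses $\delta_k\in(0,1)$ and

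$$c_k\in\operatorname{span}\{r_0,Aw_0,\dots,Aw_{k-1}\},$$

and it receives some $w_k$ with $\|Mw_k-c_k\|\le\delta_k\|c_k\|$. After $m$ steps it returns $x_m\in x_0+\operatorname{span}\{w_0,\dots,w_{m-1}\}$. Its choices may depend on the spectral bounds, on $\chi$, and on inner products among $r_0$ and the earlier $w_j,Aw_j,Mw_j$. Methods 1 and 2 belong to this class, as do flexible conjugate gradients and flexible GMRES.

We construct a difficult problem, at first in a Hilbert space. Scale $A$ so that $\alpha=1$. Let $\mathcal L$ be the real space of $L^2$ functions on the unit circle with real Fourier coefficients, and let $\mathcal H\subset\mathcal L$ be its Hardy subspace. The function

$$\mu(\zeta)=\frac{(1-\rho^2)^2}{1+\rho^2}\,\frac{\zeta}{(\zeta-\rho)(1-\rho\zeta)} \tag{1.10}$$

is a constant multiple of $|1-\rho\zeta|^{-2}$ on the circle, with range $[1-\sigma,1+\sigma]$. Given numbers $\epsilon_k\in(0,1)$, each to be determined by $\delta_k$, put

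$$\rho_k=\frac{\rho+\epsilon_k}{1+\rho\epsilon_k},\qquad \Theta_k=\prod_{j<k}\frac{\zeta-\rho_j}{1-\rho_j\zeta},\qquad t_k=\frac{\sqrt{1-\rho^2}\,\zeta}{(\zeta-\rho)\Theta_k},$$

$$\mathcal W_k=t_k\mathcal H,\qquad \mathcal V_k=\zeta\Theta_k^{-1}\mathcal H .$$

Both sequences of spaces increase with $k$. For $h\in\mathcal H$, Poisson's formula gives $\langle t_kh,t_k\rangle=h(\rho)$. Hence $\|t_k\|=1$, and $\mathcal V_k$ is the orthogonal complement of $t_k$ in $\mathcal W_k$. Since $\Theta_{k+1}/\Theta_k$ takes the value $-\epsilon_k$ at $\rho$,

$$\langle f,t_{k+1}\rangle=-\epsilon_k\langle f,t_k\rangle\qquad(f\in\mathcal W_k). \tag{1.11}$$

Let $f_0=1-\rho\zeta$. Multiplication by $\mu$ maps $f_0$ and $\mathcal V_k$ into $\mathcal W_k$. If $f-f_0\in\mathcal V_m$, then $F=\Theta_mf/f_0$ lies in $\mathcal H$, and $\|F\|\ge|F(0)|=\prod_{k<m}\rho_k$. That is,

$$\langle f,\mu f\rangle^{1/2}\ge\langle f_0,\mu f_0\rangle^{1/2}\prod_{k<m}\rho_k. \tag{1.12}$$

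*The case $M=I$.* Let $A$ be multiplication by $\mu$, let $e_0=f_0$, and take $\epsilon_k=\delta_k$. The inner solver returns

$$w_k=c_k-\langle c_k,t_{k+1}\rangle t_{k+1}.$$

By induction, $c_k\in\mathcal W_k$ and $w_k\in\mathcal V_{k+1}$. The answer is admissible by (1.11), and (1.12) applies to $f=e_m$.

*General $\chi$.* Assume $\sigma\ge\frac12$, and take $\epsilon_k=\frac1{12}\min(1,\chi\delta_k)$. We use square-summable sequences $(f;g_0,g_1,\dots)$ of elements of $\mathcal L$. Define

$$\hat A(f;g)=(\mu f;Jg),\qquad (Jg)_i=g_i+\tfrac12\sigma(g_{i-1}+g_{i+1}),\qquad g_{-1}=0 .$$

Let $M^{1/2}$ equal $\chi^{-1}$ on the vectors $(f;-f,0,\dots)$ and $1$ on their orthogonal complement. Put $A=M^{1/2}\hat AM^{1/2}$ and $M^{1/2}e_0=(f_0;0)$. The spectrum of $\hat A$ lies in $[1-\sigma,1+\sigma]$. When $M^{-1/2}c_k=(f;g)$, the inner solver returns $w_k$ with

$$M^{1/2}w_k=(f;g)-\langle f,t_{k+1}\rangle\,(t_{k+1};-t_{k+1},0,\dots).$$

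The first components behave as before, so (1.12) again bounds $\|e_m\|_A/\|e_0\|_A$ from below. It remains to check admissibility. By (1.11) and the definition of $M$,

$$\|Mw_k-c_k\|=\sqrt2\,\chi^{-1}\epsilon_k|\langle f,t_k\rangle|,\qquad \|c_k\|^2\ge\tfrac12\|f+g_0\|^2+G^2, \tag{1.13}$$

where $G^2=\sum_{i\ge1}\|g_i\|^2$.

By induction, $g=\sum_{j=1}^kt_j\,J\xi^{(j)}$, where $\xi^{(j)}$ is a real sequence vanishing beyond index $k-j$. Let $\xi$ vanish beyond index $d$, and put $Y^2=\sum_{i\ge1}(J\xi)_i^2$. Back substitution in rows $d+1,\dots,1$, using $2/\sigma\le4$, gives $\frac12\sigma|\xi_{d-l}|\le6^lY$. Hence $|(J\xi)_0|\le6^{d+1}Y$. Write $Y_j$ for the value of $Y$ belonging to $\xi^{(j)}$.

By (1.11), $|\langle t_j,t_l\rangle|\le12^{-|j-l|}$. The Gram matrix of the $t_j$ therefore has eigenvalues at least $9/11$, so $\sum_jY_j^2\le\frac{11}9G^2$. It follows that

$$|\langle g_0,t_k\rangle|\le6\sum_j2^{j-k}Y_j\le8G,\qquad |\langle f,t_k\rangle|\le\|f+g_0\|+8G\le\sqrt{66}\,\|c_k\| .$$

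Since $\sqrt{132}<12$, (1.13) now gives $\|Mw_k-c_k\|\le\delta_k\|c_k\|$.

Finally, in either case, compress $A$ and $M$ to the span of $e_0$, $r_0$ and all $w_k,Aw_k,Mw_k$ with $k<m$. The spectral bounds are inherited, and the run of the method is unchanged. We obtain:

**Theorem 2.** Fix $\mu_{\min},\mu_{\max},\chi$ with $\kappa\ge3$. For every residual method and every $m$, there are a finite symmetric positive definite problem obeying these bounds, and admissible inner errors, such that

$$\|e_m\|_A\ge\|e_0\|_A\prod_{k<m}\frac{\rho+\epsilon_k}{1+\rho\epsilon_k},\qquad \epsilon_k=\tfrac1{12}\min(1,\chi\delta_k).$$

For every $\kappa>1$ there is also such a problem with $M=I$ and $\epsilon_k=\delta_k$. $\square$

Say that a method *guarantees the factor* $\rho^{1-\tau}$ if $\|e_m\|_A\le K\rho^{(1-\tau)m}\|e_0\|_A$ for all $m$, with one constant $K$ for all problems obeying the given bounds and all admissible errors.

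**Corollary 1.** Let $\kappa\ge3$, $0<\tau<1$ and $\tau\log\chi\le1$. Method 2 can guarantee the factor $\rho^{1-\tau}$ with

$$W/m\le\log(\chi/\tau)+6 .$$

Every residual method that guarantees this factor has, in the worst case and for all large $m$,

$$W/m\ge\log(\chi/\tau)-15 .$$

*Proof.* Since $\rho>\frac14$, we have $\log(R/\rho)\le8\eta\log(1/\rho)$. Take $\eta=\tau/8$ and $\delta=\tau/(256\chi)$ in Theorem 1.

Conversely, $\rho_k\ge\rho+\epsilon_k(1-\rho)\ge\rho^{1-\epsilon_k}$. So in Theorem 2 the mean of $v_k=\min(1,\chi\delta_k)$ is at most $12\tau+o(1)$. Moreover $\log(1/\delta_k)\ge(1-v_k)\log\chi-\log v_k$. Jensen's inequality gives $W/m\ge(1-12\tau)\log\chi-\log(12\tau)-o(1)$. $\square$

Consider also the total work needed to reduce $\|e\|_A$ by a factor $\gamma\le\frac12$. With $\eta=\frac14$, Theorem 1 gives

$$W\le\big\lceil(\sqrt\kappa+1)\log(56/\gamma)\big\rceil\log(128\chi).$$

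In the other direction, the derivative of $\log\rho_k$ with respect to $\log\epsilon_k$ is

$$\frac{1-\rho^2}{1+\rho^2+\rho(\epsilon_k+1/\epsilon_k)}\le\kappa^{-1/2},$$

so $\rho_k\ge\epsilon_k^{1/\sqrt\kappa}$. By the case $M=I$ of Theorem 2, every residual method needs $W\ge\sqrt\kappa\log(1/\gamma)$. For bounded $\chi$, the total work of Method 2 is therefore optimal in this class up to a constant factor.

### 1.3 Variable parameters in the original recurrence

We now show that Method 1 itself can have mean work independent of $\kappa$. We use Chebyshev steps in an ordering of the type introduced by Lebedev and Finogenov (1971); see Agarwal, Goel and Zhang (2021) for bounds on its partial products. Between these steps we insert occasional smoothing sweeps, based on Chebyshev polynomials of the fourth kind (see Lottes (2023)).

Let $\kappa\ge3$ and $\rho=e^{-2\ell}$. Scale $A$ so that $\mu_{\min}=\sinh^2\ell$ and $\mu_{\max}=\cosh^2\ell$. For $\mu$ between these values write

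$$\mu=\sinh^2\ell+\sin^2\vartheta,\qquad \xi=\sin\psi=(\mu/\mu_{\max})^{1/2}.$$

Then $|\sin\vartheta|\le\xi$, so $|\sin n\vartheta|\le\min(1,n\xi)$.

A *sweep* of length $d$ consists of $d$ steps of Method 1. The first has $\omega_k=1$ and $\alpha_k=4/(3\mu_{\max})$. The others have $\omega_k=(4j+2)/(2j+3)$ and $\alpha_k=2/\mu_{\max}$, for $j=1,\dots,d-1$. With exact solves, the first $j$ steps multiply the error by

$$\frac{\sin(2j+1)\psi}{(2j+1)\sin\psi},\quad\text{of modulus at most }\min\Big(1,\frac1{(2j+1)\xi}\Big). \tag{1.14}$$

A perturbation of iterate $j\ge1$ reaches iterate $j'\le d$ multiplied by

$$\frac{2j+1}{2j'+1}\cdot\frac{\sin2(j'-j+1)\psi}{\sin2\psi},$$

which has modulus at most $d$.

Fix $0<\eta<1$ and $\varphi\in[0,\pi]$. For $i=\sum_l i_l2^l$ in binary, put $\varphi_i=\varphi+\pi\sum_li_l2^{-l-1}$. *Stage* $i\ge1$ consists of six sweeps of length $d_i=\lfloor\eta\,\nu(i)^{7/8}\rfloor$, followed by one *main step* with

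$$\omega_k=1,\qquad \alpha_k=1/(\sinh^2\ell+\sin^2\varphi_i).$$

Let $Q_i(\mu)$ be the error polynomial of stage $i$ with exact solves. For $0\le s<t$ put

$$Q_{s,t}=\prod_{s<i<t}Q_i,\qquad \bar R=\rho^{1-\eta},\qquad \Gamma_s=1+\sum_{t>s}\bar R^{\,s-t}\max_\mu\xi^2|Q_{s,t}(\mu)| .$$

**Lemma 3.** For every $s$, the mean of $\log\Gamma_s$ over $\varphi\in[0,\pi]$ is at most $C\log(2/\eta)$.

*Proof.* Let $n/2<t-s\le n$. Partition the integers strictly between $s$ and $t$ into maximal dyadic blocks $\{an',\dots,an'+n'-1\}$. All have $n'<n$. By maximality, the sibling of each block (the other half of its parent) contains an endpoint $r\in\{s,t\}$, and each pair $(n',r)$ occurs at most once.

Within a block the angles $\varphi_i$ have spacing $\pi/n'$, and $\sin^2n'\varphi_i=\cos^2n'\varphi_r$. We use the identities $\sin^2a-\sin^2b=\sin(a+b)\sin(a-b)$ and $\prod_{j<n'}2\sin(a+\pi j/n')=2\sin n'a$. They show that the main steps of the block contribute

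$$\left|\frac{\cos^2n'\varphi_r-\sin^2n'\vartheta}{\cos^2n'\varphi_r+\sinh^2n'\ell}\right|\le\frac1{\cosh^2n'\ell}\,\max\Big(1,\frac{\min(1,n'\xi)}{|\cos n'\varphi_r|}\Big)^2 .$$

With $b_n=n\xi/|\sin n\varphi_r|$, we claim that

$$\prod_{n'<n}\max\Big(1,\frac{\min(1,n'\xi)}{|\cos n'\varphi_r|}\Big)\le\max(1,b_n). \tag{1.15}$$

This follows by induction from $b_{2n}=b_n/|\cos n\varphi_r|$. If $b_n\ge1$, the next factor is at most $1/|\cos n\varphi_r|$. If $b_n<1$, the product so far is $1$ and the next factor is at most $\max(1,b_{2n})$.

For the hyperbolic factors put $y=n'\ell$, so that $\bar R^{-n'}\cosh^{-2}y\le\min(e^{2y},4e^{-2\eta y})$. Blocks with $y\le1$ contribute at most $e^8$ in all, and those with $y\ge1/\eta$ at most $1$. There are at most $2+2\log_2(1/\eta)$ others, each contributing at most $4$. As $\bar R\ge\frac14$, we get $\prod\cosh^{-2}n'\ell\le C\eta^{-4}\bar R^{\,t-s}$.

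Let $D=\eta(n/2)^{7/8}$. If $n\ge2$, some $i$ strictly between $s$ and $t$ is divisible by $n/2$, and it has $2d_i+1\ge D$. By (1.14) the sweeps contribute at most $\min(1,(D\xi)^{-6})$; this is trivially true for $n=1$ as well. Since $D\le n$,

$$\xi^2\max(1,n\xi)^4\min(1,(D\xi)^{-6})\le n^4D^{-6}\le C\eta^{-6}n^{-5/4}.$$

Finally, $|\sin n\varphi_t|$ depends only on the dyadic block of length $n$ containing $t$, so it equals $|\sin n\varphi_s|$ or $|\sin n\varphi_{s+n}|$. Combine these estimates with (1.15) for both endpoints. At most $n$ values of $t$ belong to each $n$, so

$$\Gamma_s\le1+C\eta^{-10}\sum_nn^{-1/4}\big(|\sin n\varphi_s|^{-4}+|\sin n\varphi_{s+n}|^{-4}\big).$$

The function $|\sin|^{-1/2}$ is integrable and $\sum_nn^{-1/32}$ converges. Hence $\Gamma_s^{1/8}$ has mean at most $C\eta^{-5/4}$, and Jensen's inequality completes the proof. $\square$

For every step of stage $i$ we choose the tolerance

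$$\delta^{(i)}=\frac{\sin^2\varphi_i}{96\,\chi\,(d_i+1)^2\,\Gamma_i},$$

which is positive for almost every $\varphi$. Let $\hat e=M^{1/2}e$ and $B=M^{-1/2}AM^{-1/2}/\mu_{\max}$, and let $G_i$ be the value of $\|B\hat e\|$ at the start of stage $i$. An inner error perturbs the next $\hat e$ by at most $\omega_k\alpha_k\mu_{\max}\chi\delta^{(i)}\|B\hat e\|$.

During the sweeps $\omega_k\alpha_k\mu_{\max}\le4$. By induction over their $6d_i$ steps, $\|B\hat e\|\le2G_i$ throughout, and the accumulated perturbation is at most $48d_i^2\chi\delta^{(i)}G_i\le G_i$. In the main step, both $|1-\alpha_k\mu|$ and $\alpha_k\mu_{\max}$ are at most $1/\sin^2\varphi_i$. The whole stage therefore departs from its exact counterpart by at most

$$(48d_i^2+2)\,\chi\delta^{(i)}G_i/\sin^2\varphi_i\le G_i/(2\Gamma_i).$$

Consequently

$$G_t\le\max_\mu\xi^2|Q_{0,t}|\,\|\hat e_0\|+\sum_{0<s<t}\max_\mu\xi^2|Q_{s,t}|\,\frac{G_s}{2\Gamma_s}.$$

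Multiplying by $\bar R^{-t}$ and summing over $t\le T$ gives $\sum_{t\le T}\bar R^{-t}G_t\le2\Gamma_0\|\hat e_0\|$. Since $\|\hat e\|\le\kappa\|B\hat e\|$, the first $T$ stages multiply $\|\hat e\|$ by at most $2\kappa\Gamma_0\bar R^{\,T}$.

At most $T/n$ indices $i\le T$ have $\nu(i)=n$. Hence

$$\sum_{i\le T}d_i\le13\eta T,\qquad \sum_{i\le T}d_i\log(d_i+1)\le CT .$$

So these stages comprise $m$ steps with $T\le m\le(1+78\eta)T$. By Lemma 3, the nonnegative quantity $W-m\log\chi$ has mean at most $CT\log(2/\eta)$. By Markov's inequality, for each $T$ some $\varphi$ satisfies both

$$W\le m\log\chi+CT\log(2/\eta),\qquad \Gamma_0\le(2/\eta)^C .$$

Take $T$ so large that $2\kappa(2/\eta)^C\le\rho^{-\eta T}$, and let $\eta=\tau/80$. The reduction over the $T$ stages is then at most $\rho^{(1-2\eta)T}\le\rho^{(1-\tau)m}$. Repeating these stages cyclically, we obtain:

**Theorem 3.** Let $A$ be symmetric positive definite, $\kappa\ge3$ and $0<\tau<1$. There is a periodic sequence $(\alpha_k,\omega_k,\delta_k)$, depending only on $\mu_{\min},\mu_{\max},\chi,\tau$, with the following property. For all admissible inner errors, each period of $m$ steps of Method 1 multiplies $\|M^{1/2}e\|$ by at most $\rho^{(1-\tau)m}$, at a cost

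$$W\le m\,[\,\log\chi+C\log(2/\tau)\,].\qquad\square$$

This does not conflict with Giladi, Golub and Keller (1998). Our tolerances do not vary slowly, and the coefficients are not those of the three-term Chebyshev recurrence.

## 2. Symmetric/skew-symmetric splittings

Now let $M=\frac12(A+A^T)$ be positive definite, and let the eigenvalues of $M^{-1}N$ lie in $i[-\sigma,\sigma]$, with $\sigma>0$. The classical parameters are

$$\alpha=1,\qquad \omega=\frac2{1+\sqrt{1+\sigma^2}},\qquad \rho=\sqrt{1-\omega}=\frac\sigma{1+\sqrt{1+\sigma^2}}. \tag{2.1}$$

We apply Method 2 with $p=4$. With $V$ unitary and $V^H$ in place of $V^T$, Lemma 1 and (1.5)–(1.8) remain valid. Now $\|e_k\|_A^2$ is the sum of $|a_k|^2$ over the components, and

$$\lambda_1=\rho e^{it},\qquad \lambda_2=-\rho e^{-it},\qquad |t|\le\pi/2,\qquad |\beta|\le2|1-\lambda_i|\le4 .$$

Only Lemma 2 needs a replacement.

**Lemma 4.** We have

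$$|\beta|\max_{|\zeta|=R}|\Phi|\le\frac C\eta,\qquad \sum_l|\phi_l|^2\le\frac C{\eta R},\qquad |P_k|\le\frac5\eta R^k,\qquad |\beta|^2\sum_kR^{-2k}|P_k|^2\le\frac{CR}{\eta^3}.$$

*Proof.* Let $|\zeta|=R$ and $\lambda=(\zeta-\eta)/\theta$, so that $|\lambda|\le3R$. For $\iota^4=1$, the distance between $\iota R$ and $\eta+\theta\rho\iota$ is $\eta|\iota(2-\rho)-1|$. This equals $\eta(1-\rho)$ if $\iota=1$, and is at most $3\eta$ otherwise. By (1.8), $|\zeta-\iota R|\le7|\zeta-\eta-\theta\rho\iota|$. Hence $|\zeta^4-R^4|\le C|\lambda^4-\rho^4|$.

Furthermore,

$$\Phi=\frac{\lambda(\zeta^4-R^4)}{\zeta^4(\lambda-\lambda_1)(\lambda-\lambda_2)},\qquad \frac{\lambda^2+\rho^2}{(\lambda-\lambda_1)(\lambda-\lambda_2)}=\frac\lambda{\lambda-\lambda_1}+\frac{\lambda_2}{\lambda-\lambda_2},$$

$$|\lambda^2-\rho^2|\le4R|\lambda-\lambda_i|+2\rho^2|\sin t|,\qquad |\sin t|\le|1-\lambda_i| .$$

Together these give

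$$|\Phi|\le C\Big(\frac1R+\sum_{i=1}^2\frac{|1-\lambda_i|}{|\zeta-\zeta_i|}\Big).$$

The first bound follows from (1.8) and $R\ge2\eta$. So does the second, since $|\zeta-\zeta_i|^{-2}$ has mean $1/(R^2-|\zeta_i|^2)$ over the circle.

As $\operatorname{Re}\lambda_2\le0\le\operatorname{Re}\lambda_1$, (1.7) and (1.8) give $|\zeta_2|\le|\zeta_1|$ and $R_1-|\zeta_2|\ge\frac12\eta\theta$, where again $R_1=\frac12(R+|\zeta_1|)$. Thus $|S_k|\le2R_1^k/(\eta\theta)$ and $|P_k|\le5R_1^k/\eta$. Finally, $\sum_k(R_1/R)^{2k}\le8R/(\eta|1-\lambda_1|^2)$ by (1.8). $\square$

Put $E_k=R^{-k}\|e_k\|_A$. As in Section 1.1,

$$\|g\|_m\le C(R/\eta^3)^{1/2}E_0+(C/\eta)\|u\|_m .$$

If $\chi\delta/\eta$ is below a suitable absolute constant, Lemma 1 gives $\|u\|_m\le C(R/\eta)^{1/2}E_0$. Then (1.6) and Lemma 4 give $E_k\le CE_0/\eta$.

For the lower bound, replace (1.10) by

$$\mu(\zeta)=1+\frac\sigma2\Big(\frac{\rho-\zeta}{1-\rho\zeta}-\frac{1-\rho\zeta}{\rho-\zeta}\Big).$$

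Since $1/\rho-\rho=2/\sigma$, this function vanishes at $0$. It is therefore again $\zeta/(\zeta-\rho)$ times a bounded analytic function. On the circle it takes values in $1+i[-\sigma,\sigma]$. Take $f_0=1$ and $(Jg)_i=g_i+\frac12\sigma(g_{i-1}-g_{i+1})$. Then $\hat A-I$ is skew-symmetric with norm at most $\sigma$, and $\langle f,\mu f\rangle=\|f\|^2$. The rest of the construction in Section 1.2 is unchanged.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for the symmetric/skew-symmetric splitting. If $0<\eta<\frac12$ and $\chi\delta\le c\eta$, then Method 2 with $p=4$ and the parameters (2.1) satisfies (1.5) and

$$\|e_k\|_A\le\frac C\eta\,[\,\rho+2\eta(1-\rho)\,]^k\,\|e_0\|_A$$

for all admissible inner errors. For $\sigma\ge\frac12$, the lower bounds of Theorem 2 hold for this class of problems, with $\rho$ given by (2.1). $\square$

When $\sigma\ge\frac12$ we have $\rho>\frac15$, and the proof of Corollary 1 applies with $\eta=\tau/10$. So for $0<\tau<1$ with $\tau\log\chi\le1$, the least mean work with which a residual method guarantees $\rho^{1-\tau}$ is again $\log(\chi/\tau)+O(1)$, uniformly in $\sigma$. We have not proved an analogue of Theorem 3 for this splitting.
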